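\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}} \def\E{\mathbb{E}}
\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}} \def\e{\mathbf{e}}
\def\a{\mathbf{a}} \def\g{\mathbf{g}} \def\h{\mathbf{h}} \def\q{\mathbf{q}}
\def\res{\mathbf{r}} \def\u{\mathbf{u}} \def\v{\mathbf{v}} \def\w{\mathbf{w}}
\def\A{\mathcal{A}} \def\B{\mathcal{B}} \def\J{\mathcal{J}} \def\S{\mathcal{S}}
\def\Ev{\mathcal{E}} \def\sgn{\operatorname{sign}}

\title{A Sublinear Homotopy Proximal Mapping Algorithm\\ for Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The homotopy proximal mapping (HPM) algorithm of Yang, Zhang, Jin, Zhu and Zhou recovers an $s$-sparse signal to accuracy $\epsilon$ with $O(\log(1/\epsilon))$ passes over an $n\times d$ measurement matrix. We give a randomized homotopy that also converges linearly, and whose iterations \emph{together} read only $O(sd)$ entries of the matrix. This count depends on neither $n$ nor $\epsilon$, and it contains no logarithm. The running time drops from $O(nd\log(1/\epsilon))$ to $O(sd+ns\log(1/\epsilon))$. The result holds for every matrix that satisfies the restricted isometry condition of HPM, and under weaker conditions as well. With noise $\e$, the term $sd$ becomes $sd(1+\|\e\|_2^2/\epsilon^2)$, and we prove matching lower bounds on the number of entries read. For nearly sparse signals and sub-gaussian matrices, the usual statistical accuracy is reached after reading an $O(1/\log(d/s))$ fraction of the matrix.
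\end{abstract}

\section{Introduction}
Let $\y=U\x_*+\e$, where $U\in\R^{n\times d}$ with $n\le d$ is known, $\x_*$ is sparse or nearly sparse, and $\e$ is noise. We write $\x^s$ for the vector that keeps the $s$ largest entries of $\x$ in magnitude. Yang et al.~\cite{yang} estimate $\x_*$ by applying soft-thresholding to $\x_t-U^\top(U\x_t-\y)$ with a decreasing threshold. Their Theorems 1 and 2 assume that $\x_*$ is $s$-sparse and that $U$ has the restricted isometry property (RIP) in the form $\gamma=\delta_s+\sqrt2\theta_{s,s}+\delta_{3s}<1$. Given $\Delta_1\ge\|\x_*\|_2$, they conclude that
\begin{equation}\label{eq:hpm}
\|\x_{t+1}-\x_*\|_2\le\gamma^t\Delta_1+\frac{1+\sqrt2}{1-\gamma}\sqrt s\,\|U^\top\e\|_\infty .
\end{equation}
They prove a similar bound for nearly sparse signals and sub-gaussian $U$. Each iteration multiplies by $U^\top$, so $T$ iterations take order $ndT$ operations.

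We prove a guarantee of the same form at a cost that is sublinear in the size of $U$. Let $\epsilon$ be the target accuracy and $T=\lceil\log_2(\Delta_1/\epsilon)\rceil$. Our algorithm produces $s$-sparse iterates that, with probability at least $0.9$, satisfy $\|\x_{t+1}-\x_*^s\|_2\le2^{-t}\Delta_1$ for all $t\le T$. Its cost in the three settings of~\cite{yang} is as follows.
\begin{description}
\item[Setting I:] \emph{Sparse signal, no noise.} Suppose $\delta_s+\theta_{s,s}<1$ or $\delta_{2s}<1/\sqrt2$. The first condition follows from $\gamma<1$. The algorithm reads $O(sd)$ entries of $U$ and takes $O(sd+nsT)$ operations.
\item[Setting II:] \emph{Sparse signal, arbitrary noise.} Under the same condition, $\epsilon$ may be as small as a constant times $\|(U^\top\e)^s\|_2$, which is at most $\sqrt s\|U^\top\e\|_\infty$. In both costs, $sd$ is replaced by
\[
sd\left(1+\|\e\|_2^2/\epsilon^2\right).
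\]
\item[Setting III:] \emph{Nearly sparse signal, sub-gaussian matrix.} For fixed $\x_*$ and $\e$, an error of order
\[
\|(\x_*-\x_*^s)^s\|_2+\sqrt{\frac{s\log(ed/s)}{n}}\,\big(\|\x_*-\x_*^s\|_2+\|\e\|_2\big)
\]
is reached after reading $O(nd/\log(ed/s))$ entries.
\end{description}
The constants in Settings I and II depend polynomially on the inverse of the margin in the RIP condition. RIP forces $n=\Omega(s\log(d/s))$~\cite[Chapter 10]{fr}, so $sd$ is a vanishing fraction of $nd$ as $d/s\to\infty$. Section~\ref{sec:lower} shows that the numbers of entries in Settings I and II cannot be reduced in general.

The saving has two sources. First, the gradient coordinates that exceed a threshold $\lambda$ can be located well enough from $O(d\|\res\|_2^2/\lambda^2)$ entries, where $\res$ is the residual. Second, we stop penalizing the coordinates that are already large. The ratios $\|\res_t\|_2^2/\lambda_t^2$ then add up to $O(s)$ over the \emph{entire} homotopy, because each signal coordinate contributes appreciably only while the threshold is comparable to its magnitude.

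\section{Related Work}
\paragraph{Recovery conditions}
The conditions $\delta_s+\theta_{s,s}<1$ and $\delta_{2s}<1/\sqrt2$ are due to Cai and Zhang~\cite{cz13,cz14}, and both are sharp for $\ell_1$ minimization. Restarted first-order methods converge linearly under null space conditions~\cite{roulet,adcock}. So the range of matrices treated here is not new. Our contribution is the cost of recovery over this range.

\paragraph{Algorithms that use full gradients}
Iterative hard thresholding~\cite{iht}, CoSaMP~\cite{cosamp} and the proximal-gradient homotopy method~\cite{xz} take $O(nd\log(1/\epsilon))$ operations on a general RIP matrix. For Gaussian matrices, Oymak et al.~\cite{ors} prove a contraction factor of order $\sqrt{s\log(d/s)/n}$ for projected gradient descent. Chen et al.~\cite{hyper} obtain superlinear convergence under a coherence condition. All these methods read $nd$ entries in their first iteration.

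\paragraph{Algorithms that sample the matrix}
Stochastic methods~\cite{radar,jkt} sample whole rows, under assumptions on the row distribution. The best bounds of this kind that we know use order $s\log d$ rows to halve the error. In our notation their total cost is of order
\[
sd\,\log d\,\big(\log(\Delta_1/\epsilon)+\|\e\|_2^2/\epsilon^2\big).
\]
We remove both logarithms from the term that is linear in $d$, and we assume nothing about individual rows. The sublinear methods of Clarkson et al.~\cite{chw} sample entries, at a cost polynomial in $1/\epsilon$. Closest in spirit are Rakotomamonjy et al.~\cite{rkr}, who use bandit algorithms to find large gradient coordinates inside greedy methods. We know of no earlier $O(sd)$ bound for the complete recovery problem. Faster decoders exist when the matrix is designed together with the decoder~\cite{glps}, whereas here the matrix is given.

\paragraph{Borrowed techniques}
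Our inner product estimator is that of~\cite{chw}. Repeatedly discarding half of the candidates is median elimination~\cite{emm}; distilled sensing~\cite{hcn} uses a related idea. Removing the penalty from large coordinates comes from multi-stage convex relaxation~\cite{zhang} and iterative support detection~\cite{wy}. The averaged sparse proximal step is a variant of the block Frank--Wolfe step of~\cite{azhhl}. The new ingredient is the amortized analysis that bounds the total sampling cost along the homotopy.

\section{Sparse Signal Recovery}
\subsection{Notations and Definitions}
In this section $\x_*$ is $s$-sparse with support $\S_*$, and $\nu=\|(U^\top\e)^s\|_2$. The columns of $U$ are $\u_1,\dots,\u_d$. For an index set $\A$, its complement is $\overline\A$, and $[\x]_\A\in\R^d$ agrees with $\x$ on $\A$ and is zero elsewhere. We write $[a]_+=\max(a,0)$. Reading an entry of $U$, drawing a uniform random number, and an arithmetic operation on real numbers (including comparison and rounding) each cost one operation. The number of \emph{entries read} counts distinct entries of $U$.

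\begin{definition}[RIP constants]
$\delta_k$ is the least number such that $|\|U\v\|_2^2-\|\v\|_2^2|\le\delta_k\|\v\|_2^2$ for all $k$-sparse $\v$. $\theta_{s,s}$ is the least number such that $|\langle U\v,U\v'\rangle|\le\theta_{s,s}\|\v\|_2\|\v'\|_2$ for all $s$-sparse $\v,\v'$ with disjoint supports.
\end{definition}

\begin{definition}[regular matrix]
Let $0<\kappa\le1$. The matrix $U$ is $(s,\kappa)$-regular if $\|U\v\|_2\le\|\v\|_2$ for all $2s$-sparse $\v$, and
\[
\|U\h\|_2\ge\kappa\|\h\|_2\quad\text{whenever}\quad\|\h-\h^s\|_1\le\|\h^s\|_1 .
\]
\end{definition}

\noindent{\bf Remark 1:} The first requirement is a normalization. The second is a restricted eigenvalue condition in the style of~\cite{brt}. By compactness, it holds for some $\kappa>0$ exactly when $U$ has the null space property, that is, when $\ell_1$ minimization recovers all $s$-sparse vectors~\cite[Chapter 4]{fr}.

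\subsection{Algorithm and Main Results}
Stage $t$ of Algorithm~\ref{alg:main} collects the large coordinates of $\x_t$ in a set $\A_t$ and approximately minimizes
\[
F_t(\z)=\tfrac12\|U\z-\y\|_2^2+P_t(\z),\qquad P_t(\z)=\lambda_t\|[\z]_{\overline{\A}_t}\|_1 .
\]
It takes a fixed number of averaged proximal steps. Each step evaluates the gradient only on $\A_t$ and on a short list supplied by Algorithm~\ref{alg:screen}. Throughout, $c_0$ is a sufficiently large universal constant.

\begin{algorithm}[ht]
\caption{Sampled Homotopy Proximal Mapping}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} $U$, $\y$, $s$, $\kappa$, $\Delta_1$, $T$
\STATE Set $M=c_0\kappa^{-3}$, $\alpha=M^{-3}$, $N=\lceil\alpha^{-1}\log(1/\alpha)\rceil$ and $\x_1=0$
\FOR{$t=1,\dots,T$}
\STATE $\Delta_t=2^{1-t}\Delta_1$, \ $\mu_t=\Delta_t/\sqrt s$, \ $\lambda_t=\mu_t/M$
\STATE $\A_t=\{i:|[\x_t]_i|>\mu_t\}$, \ $\a_t=[\x_t]_{\A_t}$, \ $\z_0=\a_t$
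\FOR{$j=0,\dots,N-1$}
\STATE $\res=\y-U\z_j$, \ $\J=\mathrm{Screen}(\res,\lambda_t,\A_t)$
\STATE Compute $g_i=\u_i^\top\res$ for $i\in\A_t\cup\J$
\STATE Set $v_i=[\a_t]_i+g_i/(2\alpha)$ on $\A_t$, \ $v_i=\sgn(g_i)[|g_i|-\lambda_t]_+/(2\alpha)$ on $\J$, \ $v_i=0$ elsewhere
\STATE $\z_{j+1}=(1-\alpha)\z_j+\alpha\v^s$
\ENDFOR
\STATE $\x_{t+1}=\z_N^s$
\ENDFOR
\STATE {\bf Output:} $\x_{T+1}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\mathrm{Screen}(\res,\lambda,\A)$}\label{alg:screen}
\begin{algorithmic}[1]
\STATE Set $k=\lfloor\|\res\|_2^2/\lambda^2\rfloor$. If $k=0$, return $\emptyset$
\STATE Set $\J=\overline\A$, $b=\lceil162k/\alpha^2\rceil$ and $l=1$
\WHILE{$|\J|>4k$}
\STATE Draw $bl^4$ rows independently, row $p$ with probability $r_p^2/\|\res\|_2^2$
\STATE For $i\in\J$, let $\widehat g_i$ be the average of $\|\res\|_2^2\,U_{pi}/r_p$ over the draws
\STATE Keep in $\J$ the $\lceil|\J|/2\rceil$ indices with the largest $|\widehat g_i|$, and increase $l$ by one
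\ENDWHILE
\STATE Return $\J$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $U$ be $(s,\kappa)$-regular, let $\x_*$ be $s$-sparse with $\|\x_*\|_2\le\Delta_1$, and let $\y=U\x_*+\e$. Suppose $0<\epsilon<\Delta_1$ and $\epsilon\ge M^2\|(U^\top\e)^s\|_2$. Run Algorithm~\ref{alg:main} with $T=\lceil\log_2(\Delta_1/\epsilon)\rceil$. With probability at least $0.9$, all of the following hold.
\begin{itemize}
\item For every $t\le T$, $\x_{t+1}$ is $s$-sparse and $\|\x_{t+1}-\x_*\|_2\le2^{-t}\Delta_1$. In particular $\|\x_{T+1}-\x_*\|_2\le\epsilon$.
\item At most $Ksd\,(1+\|\e\|_2^2/\epsilon^2)$ entries of $U$ are read.
\item At most $Ksd\,(1+\|\e\|_2^2/\epsilon^2)+KnsT$ operations are performed.
\end{itemize}
Here $K$ depends only on $\kappa$ and is bounded by a polynomial in $1/\kappa$.
\end{thm}

\begin{thm}\label{thm:rip}
Suppose $\rho=\min(\delta_s+\theta_{s,s},\sqrt2\,\delta_{2s})<1$. Then the conclusions of Theorem~\ref{thm:main} hold, for the same $\x_*$, $\e$ and $\epsilon$, when Algorithm~\ref{alg:main} is run on $(U/\sqrt2,\y/\sqrt2)$ with $\kappa=(1-\rho)/3$.
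\end{thm}

\noindent{\bf Remark 2:} Since $\rho\le\gamma$, Theorem~\ref{thm:rip} covers every matrix allowed in~\eqref{eq:hpm}. To compare at equal work, take $\e=0$, fix the RIP constants, and allow $tnd$ operations with $t$ above a constant. Then~\eqref{eq:hpm} gives error $e^{-\Omega(t)}\Delta_1$, and Theorem~\ref{thm:rip} gives $e^{-\Omega(td/s)}\Delta_1$. We may also let $T\to\infty$: with probability at least $0.9$, the infinite run converges to $\x_*$ and reads at most $Ksd$ entries.

\medskip\noindent{\bf Remark 3:} Given an upper bound on $\|\e\|_2$, the confidence can be raised in the standard way. For $\tau\ge1$, make $O(\tau)$ independent runs and abort those that exceed the stated costs. Return an output that lies within $2\epsilon$ of the outputs of more than half of the runs. By Hoeffding's inequality, its error is at most $3\epsilon$ with probability $1-e^{-\tau}$.

\medskip\noindent{\bf Remark 4:} The improvement is in the order of the cost. Unlike HPM, the algorithm is randomized. Its constants, including the one in front of the noise, are much larger and have not been optimized. We claim no gain for matrices that have a fast multiplication routine.

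\subsection{Proof of Theorem~\ref{thm:main}}
We use two lemmas, which are proved in the appendix. The first says that any small set of coordinates has distinct substitutes of almost the same quality in the screened list.

\begin{lemma}\label{lem:screen}
Suppose $\|\u_i\|_2\le1$ for all $i$, and let $\g=U^\top\res$. Algorithm~\ref{alg:screen} reads $O(\alpha^{-2}kd)$ entries, takes $O(\alpha^{-2}kd+n)$ operations, and returns $\J\subseteq\overline\A$ with $|\J|\le4k$. For each fixed $\B\subseteq\overline\A$ with $|\B|\le k$, there is a random injection $\pi:\B\to\J$ such that
\[
\E\big[|g_i|-|g_{\pi(i)}|\big]_+\le\alpha\lambda\qquad\text{for all }i\in\B .
\]
\end{lemma}

\begin{lemma}\label{lem:cone}
Let $U$ be $(s,\kappa)$-regular, let $\h,\q\in\R^d$, and put $Z=[\|\h\|_1-2\|\h^s\|_1]_+/\sqrt s$. Then
\[
\kappa\|\h\|_2\le\|U\h\|_2+4Z,\qquad|\q^\top\h|\le\|\q^s\|_2\,(3\|\h\|_2+Z).
\]
\end{lemma}

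Write $x_i$ for the entries of $\x_*$. Both the error and the cost of stage $t$ will be controlled by the potential $\phi_t$, defined by
\[
\psi_t=\frac1s\sum_{i:\,|x_i|\le2\mu_t}\frac{|x_i|}{\mu_t},\qquad
\chi_t=\frac{\|\x_t-\x_*\|_2^2}{\Delta_t^2},\qquad
\phi_t=\psi_t+2\chi_t+\frac{M^2\nu^2}{\Delta_t^2}.
\]
For fixed $i$, the ratio $|x_i|/\mu_t$ doubles at each stage and is counted only while it is at most $2$. Also $\Delta_T>\epsilon\ge M^2\nu$. Therefore
\begin{equation}\label{eq:sums}
\sum_{t\le T}\psi_t\le4,\qquad\sum_{t\le T}\frac1{\Delta_t^2}\le\frac{2}{\epsilon^2},\qquad\sum_{t\le T}\frac{M^2\nu^2}{\Delta_t^2}\le1 .
\end{equation}

\begin{prop}\label{prop:pot}
We have $P_t(\x_*)+M\nu^2\le\Delta_t^2\phi_t/M$ and $\|\a_t-\x_*\|_2^2\le2\Delta_t^2\phi_t$.
\end{prop}
\begin{proof}
Let $\xi_i=|[\x_t]_i-x_i|$. If $i\notin\A_t$ and $|x_i|>2\mu_t$, then $|x_i|\le2\xi_i$, and so $|x_i|\le x_i^2/(2\mu_t)\le2\xi_i^2/\mu_t$. The entries with $|x_i|\le2\mu_t$ have total magnitude $s\mu_t\psi_t$. Hence
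\begin{align*}
P_t(\x_*)&\le\lambda_t\big(s\mu_t\psi_t+2\Delta_t^2\chi_t/\mu_t\big)=\Delta_t^2(\psi_t+2\chi_t)/M,\\
\|\a_t-\x_*\|_2^2&\le2\mu_t\cdot s\mu_t\psi_t+4\Delta_t^2\chi_t=2\Delta_t^2(\psi_t+2\chi_t).\qedhere
\end{align*}
\end{proof}

Let $\E_t$ denote expectation given everything before stage $t$. For the inner iterates of that stage, put $G_{t,j}=[F_t(\z_j)-F_t(\x_*)]_+$.

\begin{prop}\label{prop:inner}
We have $\E_tG_{t,j}\le3\Delta_t^2\phi_t$ for all $j\le N$, and $\E_tG_{t,N}\le9\alpha\Delta_t^2\phi_t$.
\end{prop}
\begin{proof}
We drop the subscript $t$. Fix a step $j$, condition on its past, and let $\z=\z_j$ and $\g=U^\top(\y-U\z)$. Consider the separable function
\[
\Phi(\w)=-\g^\top\w+\alpha\|\w-\a\|_2^2+P(\w).
\]
For $i\in\A\cup\J$, its $i$-th term is minimized at $v_i$, and the minimum lies $\alpha v_i^2$ below the value at zero. So $\v^s$ minimizes $\Phi$ over the $s$-sparse vectors supported in $\A\cup\J$.

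Let $\B=\{i\in\S_*\setminus\A:|g_i|>\lambda\}$. Regularity gives $|\B|\lambda^2\le\|[\g]_\B\|_2^2\le\|\res\|_2^2$, so $|\B|\le k$. Take $\pi$ from Lemma~\ref{lem:screen}. Let $\widetilde\x$ agree with $\x_*$ on $\A$, have the entry $|x_i|\sgn(g_{\pi(i)})$ at $\pi(i)$ for each $i\in\B$, and vanish elsewhere. This vector is $s$-sparse and supported in $\A\cup\J$. The coordinates of $\S_*$ outside $\A\cup\B$ contribute nonnegative terms to $\Phi(\x_*)$, because $|g_i|\le\lambda$ there. Thus
\[
\Phi(\v^s)\le\Phi(\widetilde\x)\le\Phi(\x_*)+\sum_{i\in\B}|x_i|\big[|g_i|-|g_{\pi(i)}|\big]_+ .
\]
It follows that $D_j=[\Phi(\v^s)-\Phi(\x_*)]_+$ has conditional expectation at most $\alpha P(\x_*)$.

The vectors $\v^s-\a$ and $\a-\x_*$ are $2s$-sparse, so
\[
\tfrac12\|U(\v^s-\z)\|_2^2\le\|\v^s-\a\|_2^2+2\|\a-\x_*\|_2^2+2\|U(\z-\x_*)\|_2^2 .
\]
Expanding the quadratic part of $F$ and using the convexity of $P$, we obtain
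\[
F(\z_{j+1})\le F(\z)+\alpha\big(\Phi(\v^s)+\g^\top\z-P(\z)\big)+2\alpha^2\|\a-\x_*\|_2^2+2\alpha^2\|U(\z-\x_*)\|_2^2 .
\]
We also have the identity
\[
\Phi(\x_*)+\g^\top\z-P(\z)=F(\x_*)-F(\z)-\tfrac12\|U(\z-\x_*)\|_2^2+\alpha\|\a-\x_*\|_2^2 .
\]
As $\alpha\le1/4$, the terms in $\|U(\z-\x_*)\|_2^2$ have a nonpositive sum. Hence
\[
G_{j+1}\le(1-\alpha)G_j+3\alpha^2\|\a-\x_*\|_2^2+\alpha D_j,
\]
and iterating gives
\[
\E_tG_j\le(1-\alpha)^jG_0+3\alpha\|\a-\x_*\|_2^2+\alpha P(\x_*).
\]
Since $P(\a)=0$, we have $G_0\le\frac12\|\a-\x_*\|_2^2+\sqrt2\,\nu\|\a-\x_*\|_2\le\|\a-\x_*\|_2^2+\nu^2$. Both claims now follow from Proposition~\ref{prop:pot} and $(1-\alpha)^N\le\alpha$.
\end{proof}

The next proposition converts a small objective gap into a small error.

\begin{prop}\label{prop:err}
Let $t\le T$. If $|\A_t\setminus\S_*|\le\kappa s/100$ and $G_{t,N}\le\Delta_t^2/M^2$, then
\[
\|\x_{t+1}-\x_*\|_2^2\le10^4\kappa^{-2}\big(G_{t,N}+\Delta_t^2\phi_t/M\big).
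\]
\end{prop}
\begin{proof}
Put $\h=\z_N-\x_*$, $X=\|\h\|_2$, $Y=\|U\h\|_2$, $G=G_{t,N}$ and $\ell=\lambda_t\sqrt s=\Delta_t/M$. Let $Z$ be as in Lemma~\ref{lem:cone}. Expanding $F_t(\z_N)-F_t(\x_*)\le G$ and applying that lemma with $\q=U^\top\e$ gives
\begin{equation}\label{eq:basic}
\tfrac12Y^2+P_t(\z_N)-P_t(\x_*)\le G+\nu(3X+Z).
\end{equation}
The set $\mathcal C=\S_*\cup\A_t$ has at most $(1+\kappa/100)s$ elements, so $\|[\h]_{\mathcal C}\|_1\le\|\h^s\|_1+\kappa\sqrt sX/100$. By the triangle inequality,
\[
P_t(\z_N)-P_t(\x_*)\ge\lambda_t\big(\|\h\|_1-2\|[\h]_{\mathcal C}\|_1\big)\ge\lambda_t\big(\|\h\|_1-2\|\h^s\|_1\big)-\kappa\ell X/50 .
\]
Together with~\eqref{eq:basic}, this yields $\ell Z\le G+\nu(3X+Z)+\kappa\ell X/50$. Now $G/\ell\le\sqrt G$ and $\nu/\ell\le1/M\le\kappa/100$. Therefore
\[
Z\le2\sqrt G+\kappa X/16 .
\]
Substituting this in Lemma~\ref{lem:cone} and in~\eqref{eq:basic} gives
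\[
\tfrac34\kappa X\le Y+8\sqrt G,\qquad Y^2\le4G+2P_t(\x_*)+2\nu^2+8\nu X .
\]
So $\frac9{16}\kappa^2X^2\le136G+4P_t(\x_*)+4\nu^2+16\nu X$. Using $16\nu X\le\kappa^2X^2/16+1024\nu^2/\kappa^2$ and $\kappa^{-2}\le M$, we get
\[
\kappa^2X^2\le2056\,\big(G+P_t(\x_*)+M\nu^2\big).
\]
Finally, $\z_N^s$ is a best $s$-sparse approximation of $\z_N$, so $\|\x_{t+1}-\x_*\|_2\le2X$. Proposition~\ref{prop:pot} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Accuracy.} Let $\Ev_1$ be the sure event, and define
\[
\Ev_t'=\Ev_t\cap\{G_{t,N}\le\Delta_t^2/M^2\},\qquad
\Ev_{t+1}=\Ev_t'\cap\{\chi_{t+1}\le\kappa/100\},\qquad
W_t=\E[\phi_t\mathbf 1_{\Ev_t}],
\]
with $\Delta_{T+1}=\Delta_T/2$. We have $\A_1=\emptyset$ and $|\A_t\setminus\S_*|\le\|\x_t-\x_*\|_2^2/\mu_t^2=s\chi_t$. So Proposition~\ref{prop:err} applies on $\Ev_t'$. Combined with Proposition~\ref{prop:inner}, it gives
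\begin{equation}\label{eq:contract}
\E[\chi_{t+1}\mathbf 1_{\Ev_t'}]\le4\cdot10^4\kappa^{-2}(9\alpha+1/M)\,W_t\le\omega W_t,\qquad\omega=8\cdot10^4\kappa/c_0 .
\end{equation}
By~\eqref{eq:sums}, \eqref{eq:contract} and $\chi_1\le1$, we have $\sum_{t\le T}W_t\le7+2\omega\sum_{t\le T}W_t$. The sum is finite, and $\omega\le1/16$ for large $c_0$. This proves the key estimate
\begin{equation}\label{eq:key}
\sum_{t\le T}W_t\le8 .
\end{equation}
Markov's inequality, Proposition~\ref{prop:inner} and~\eqref{eq:contract} show that
\[
1-\Pr(\Ev_{T+1})\le\sum_{t\le T}\Big(9\alpha M^2+\frac{100\,\omega}{\kappa}\Big)W_t\le\frac{72}{M}+\frac{800\,\omega}{\kappa}\le\frac1{20}
\]
for large $c_0$. On $\Ev_{T+1}$ every $\chi_t$ is at most $1$, which is the first claim.

\emph{Cost.} Let $k_{t,j}$ be the value of $k$ in step $j$ of stage $t$. The residual in that step satisfies
\[
\|\res\|_2^2\le2F_t(\z_j)\le2G_{t,j}+2P_t(\x_*)+\|\e\|_2^2 .
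\]
Propositions~\ref{prop:pot} and~\ref{prop:inner} then give $\E_tk_{t,j}\le M^2s\,(8\phi_t+\|\e\|_2^2/\Delta_t^2)$. By~\eqref{eq:sums} and~\eqref{eq:key},
\[
\E\sum_{t\le T}\mathbf 1_{\Ev_t}\sum_{j<N}k_{t,j}\le NM^2s\,\big(64+2\|\e\|_2^2/\epsilon^2\big).
\]
By Markov's inequality, with probability at least $0.9$ the event $\Ev_{T+1}$ occurs and $\sum_{t,j}k_{t,j}$ is at most $20$ times this bound.

One step reads $O(\alpha^{-2}k_{t,j}d)$ entries while screening, and at most $4k_{t,j}n\le4k_{t,j}d$ entries in the columns of $\J$. Every other column that it uses belonged to an earlier list $\J$ and has already been read. This proves the second claim. Each $\z_j$ has at most $(N+1)s$ nonzero entries. With sparse storage and linear-time selection, the remaining work is $O(Nns)$ per step, after an $O(d)$ initialization. There are $NT$ steps, which proves the third claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rip}}
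Rescaling only decreases $\nu$ and $\|\e\|_2$, so it suffices to show that $U/\sqrt2$ is $(s,(1-\rho)/3)$-regular. We use the polytope argument of Cai and Zhang~\cite{cz13,cz14}. Splitting a $2s$-sparse vector into two $s$-sparse parts shows that $\delta_{2s}\le\delta_s+\theta_{s,s}$. Hence $\delta_{2s}\le\rho<1$, which gives the normalization.

Let $\h\ne0$, $\a=\h^s$ and $\w=\h-\a$, with $\|\w\|_1\le\|\a\|_1$. Put $m=\|\a\|_1/s$. Then $\|\w\|_\infty\le m$ and $\|\w\|_1\le sm$. These two inequalities define a polytope of vectors on the support of $\w$, and its vertices are $s$-sparse. So $\w=\E\q$ for a random $s$-sparse $\q$ whose support is disjoint from that of $\a$, with $\|\q\|_2\le m\sqrt s\le\|\a\|_2$. In particular $\|\h\|_2\le\sqrt2\|\a\|_2$, and
\[
\langle U\a,U\h\rangle\ge(1-\delta_s-\theta_{s,s})\|\a\|_2^2 .
\]
Next let $\beta=\sqrt2-1$, so that $2\beta=1-\beta^2$ and $(1+\beta^2)/(1-\beta^2)=\sqrt2$. Then
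\begin{align*}
(1-\beta^4)\langle U\a,U\h\rangle&=\E\big[\|U(\a+\beta\q)\|_2^2-\|U(\beta^2\a-\beta\q)\|_2^2\big]\\
&\ge\big(1-\beta^4-\delta_{2s}(1+\beta^2)^2\big)\|\a\|_2^2 ,
\end{align*}
that is, $\langle U\a,U\h\rangle\ge(1-\sqrt2\delta_{2s})\|\a\|_2^2$. The two bounds give $(1-\rho)\|\a\|_2^2\le\sqrt2\|\a\|_2\|U\h\|_2$. Hence $\|U\h\|_2\ge(1-\rho)\|\h\|_2/2$, and $2\sqrt2\le3$ finishes the proof.\qed

\section{Nearly-Sparse Signal Recovery}
\subsection{Main Result}
Now let the entries of $\sqrt n\,U$ be independent, with mean zero, variance one and bounded sub-gaussian norm. The constants $c$ in this section depend only on that bound. We run Algorithm~\ref{alg:main} on $(U/\sqrt2,\y/\sqrt2)$ with $\kappa=1/11$, $\Delta_1\ge\|\x_*^s\|_2$ and $T=\lceil\log_2(\Delta_1/\epsilon)\rceil$, where $0<\epsilon<\Delta_1$.

\begin{thm}\label{thm:near}
Fix $\x_*\in\R^d$ and $\tau>0$, and suppose $\eta=\sqrt{(\tau+s\log(ed/s))/n}\le1/c$. Put
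\[
\w=\x_*-\x_*^s,\qquad\sigma=\|\e\|_2+\|\w\|_2,\qquad\Lambda=\|(U^\top\e)^s\|_2+\|\w^s\|_2+\eta\|\w\|_2 .
\]
With probability at least $1-e^{-\tau}$ over $U$, the following holds for every $\e$ and every $\epsilon\ge c\Lambda$. With probability at least $0.9$, the algorithm achieves $\|\x_{t+1}-\x_*^s\|_2\le2^{-t}\Delta_1$ for all $t\le T$, reads $O(sd(1+\sigma^2/\epsilon^2))$ entries, and takes $O(sd(1+\sigma^2/\epsilon^2)+nsT)$ operations.

If $\e$ is also fixed in advance, the same conclusion holds for every $\epsilon\ge c(\|\w^s\|_2+\eta\sigma)$. The number of entries read is then $O(nd/\log(ed/s))$.
\end{thm}

\noindent{\bf Remark 5:} Up to a constant, $\Lambda$ is at most the error level in Section 4 of~\cite{yang}, which has $\sqrt s\|U^\top\e\|_\infty$ as its first term.

\subsection{Proof of Theorem~\ref{thm:near}}
For a fixed unit vector $\v$, the quantity $\v^\top(U^\top U-I)\w$ is an average of $n$ independent centered variables with sub-exponential norm $O(\|\w\|_2)$. Take a $1/2$-net of the unit sphere on each support of size $s$. This uses at most $(5ed/s)^s$ points. Bernstein's inequality at these points, and in the direction of $\w$, gives
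\[
\|((U^\top U-I)\w)^s\|_2=O(\eta\|\w\|_2),\qquad\|U\w\|_2\le2\|\w\|_2
\]
with probability at least $1-e^{-\tau}/3$. This is the net argument of~\cite[Appendix B]{yang}. Moreover, $n\ge c(s\log(ed/s)+\tau)$ implies $\delta_{2s}\le1/2$ with the same probability~\cite[Theorem 9.2]{fr}. In that case $U/\sqrt2$ is $(s,1/11)$-regular, by the proof of Theorem~\ref{thm:rip}.

Write $\y=U\x_*^s+\widetilde\e$ with $\widetilde\e=\e+U\w$. Since $\|(\cdot)^s\|_2$ is a norm, $\|(U^\top\widetilde\e)^s\|_2=O(\Lambda)$. Also $\|\widetilde\e\|_2\le2\sigma$. Theorem~\ref{thm:main} now gives the first part.

For fixed $\e$, the variable $\v^\top U^\top\e$ has sub-gaussian norm $O(\|\e\|_2/\sqrt n)$. The same nets give $\|(U^\top\e)^s\|_2=O(\eta\|\e\|_2)$ with probability at least $1-e^{-\tau}/3$. Then $\Lambda=O(\|\w^s\|_2+\eta\sigma)$, and $sd(1+\sigma^2/\epsilon^2)\le2sd/\eta^2\le2nd/\log(ed/s)$.\qed

\section{Lower Bounds}\label{sec:lower}
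\subsection{Main Results}
In this section an algorithm receives $\y$ for free and reads at most $Q$ entries of $U$. It may be adaptive and randomized, and its computation is unrestricted.

\begin{thm}\label{thm:lower}
For each $\delta\in(0,1/2]$ there are $c,C>0$ with the following property. Suppose an algorithm has error at most $\epsilon$ with probability at least $0.9$ on every instance with an $s$-sparse $\x_*$ and
\[
\delta_{3s}\le\delta,\qquad\|\x_*\|_2\le4\epsilon,\qquad\|\e\|_2\le\sigma,\qquad\|(U^\top\e)^s\|_2\le\delta\epsilon .
\]
\begin{itemize}
\item[(a)] If $Cs^2\log(2d)\le n\le d$, then $Q\ge csd$, even when $\sigma=0$.
\item[(b)] If $Cs\log(ed/s)\le n\le d$ and $\sigma\ge C\epsilon$, then $Q\ge cd\min(n,s\sigma^2/\epsilon^2)$.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:gauss}
Let $U$ have independent $\mathcal N(0,1/n)$ entries, and let $\e\sim\mathcal N(0,\sigma^2I/n)$ be independent of $U$. Assume $d\ge4s$ and $\sigma\ge4\epsilon$, and put $m=s\sigma^2/\epsilon^2$. Suppose that for each $s$-sparse $\x_*$ with $\|\x_*\|_2\le4\epsilon$, an algorithm has error at most $\epsilon$ with probability at least $0.8$. Then $Q\ge c\,md/\log(e+n/m)$ for a universal $c>0$.
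\end{thm}

\noindent{\bf Remark 6:} For small $\delta$, Theorem~\ref{thm:rip} applies to all instances in Theorem~\ref{thm:lower}. So in the ranges (a) and (b), the count $sd(1+\sigma^2/\epsilon^2)$ is optimal up to a constant whenever it is below $nd$. We do not prove the noiseless bound for $n$ below order $s^2\log d$. At the statistical accuracy, where $n\asymp m\log(ed/s)$, Theorem~\ref{thm:gauss} matches Theorem~\ref{thm:near} up to a factor of order $\log\log(d/s)$.

\subsection{Proof of Theorem~\ref{thm:lower}}
Choose distinct columns $j_1,\dots,j_s$ uniformly at random. Let $\x_*$ equal $a=4\epsilon/\sqrt s$ at these indices and zero elsewhere. Both constructions below use fixed disjoint sets $R_1,\dots,R_s$ of $p$ rows each, and they alter the columns $j_1,\dots,j_s$ of a background matrix. In both, $\y$ is deterministic and the instance is admissible with probability at least $0.99$.

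Let $\widehat\S$ be the set where the output exceeds $a/2$, replaced by $\emptyset$ if it has more than $2s$ elements. If the error is at most $\epsilon$, then $\widehat\S$ and $\S_*$ differ in at most $s/4$ indices. Let $Q_b$ count the reads in the rows $R_b$. At most $s/10$ indices $b$ have $Q_b>10Q/s$. By averaging, some $b$ satisfies
\[
\Pr\big(j_b\in\widehat\S,\ Q_b\le10Q/s\big)\ge0.89\cdot\tfrac34-\tfrac1{10}>\tfrac12 .
\]
Define a \emph{reference run} with the same $\y$ and the same random seed, on the matrix in which column $j_b$ is left unaltered. Stop it before it exceeds $Q$ reads in total or $10Q/s$ reads in $R_b$. Given this run and the other $s-1$ indices, $j_b$ is uniform on $d-s+1$ columns. Let $H$ be the event that the reference run reads an entry at which the two matrices differ. Outside $H$, the runs agree for as long as the reference run lasts. Hence $\frac12\le\Pr(H)+2s/(d-s)$, and $\Pr(H)\ge1/4$ for large $C$.

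\emph{Part (a).} Let $q=\lceil12s/\delta\rceil$ and $p=\lfloor n/q\rfloor$. In the first $pq$ rows, which contain all the sets $R_b$, the background entries are independent. Each equals $1/\sqrt p$ with probability $1/q$ and zero otherwise. Any further rows are zero. For every $b$, replace column $j_b$ by $\mathbf 1_{R_b}/\sqrt p$. With $\e=0$, the vector $\y$ is deterministic.

We have $p/q\ge C'\log(2d)$, where $C'$ grows with $C$. By Chernoff's bound, with probability at least $0.99$ the diagonal entries of $U^\top U$ are within $\delta/2$ of $1$ and all other entries lie in $[0,2/q]$. Gershgorin's theorem then gives $\delta_{3s}\le\delta/2+6s/q\le\delta$.

For $H$ to occur, the reference run must read an entry of column $j_b$ that lies in $R_b$ or is nonzero. The expected number of nonzero background entries that it reads is at most $Q/q$. So $\frac14\le\Pr(H)\le(10Q/s+Q/q)/(d-s)$, which gives $Q\ge csd$.

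\emph{Part (b).} Let $h=\sqrt{\delta/8}$ and $p=\lfloor\min(n/(2s),\,\delta\sigma^2/(128\epsilon^2))\rfloor\ge1$. The background consists of a fixed block $U_0$ with $\lceil n/2\rceil$ rows and $\delta_{3s}(U_0)\le\delta/8$, followed by zero rows that contain all the sets $R_b$. Such a block exists by~\cite[Theorem 9.2]{fr}. For every $b$, choose $i_b\in R_b$ uniformly and independently, and set $U_{i_bj_b}=h$. Let $\y$ equal $a/h$ on $\bigcup_bR_b$ and zero elsewhere, and put $\e=\y-U\x_*$.

The matrix $U^\top U-U_0^\top U_0$ is diagonal with entries in $\{0,h^2\}$, so $\delta_{3s}\le\delta/4$. Also $U^\top\y=\x_*$. Therefore
\begin{align*}
\|(U^\top\e)^s\|_2&=\|((I-U^\top U)\x_*)^s\|_2\le\delta\epsilon,\\
\|\e\|_2^2&=\|\y\|_2^2-2\|\x_*\|_2^2+\|U\x_*\|_2^2\le\|\y\|_2^2=128p\epsilon^2/\delta\le\sigma^2 .
\end{align*}
The two matrices differ only at $(i_b,j_b)$. So $\frac14\le\Pr(H)\le(10Q/s)/(p(d-s))$, which gives the claim.\qed

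\subsection{Proof of Theorem~\ref{thm:gauss}}
We use the change-of-measure argument that is standard for bandit problems~\cite{auer}. Take $s$ disjoint blocks of $D=\lfloor d/s\rfloor\ge4$ columns. Let $\x_*$ equal $a=4\epsilon/\sqrt s$ at one independent uniform index of each block, and zero elsewhere. In each block, guess the index at which the output is largest. A wrong guess contributes at least $a^2/2$ to the squared error, so a successful run makes at most $s/8$ wrong guesses. By averaging, there is a block that is guessed correctly, with at most $10Q/s$ reads inside it, with probability at least $0.8\cdot\frac78-\frac1{10}>\frac12$. Stop the algorithm before it exceeds that many reads in this block. Reveal to it all columns and signal entries outside the block.

Suppose the hidden index is $j$. What remains of $\y$ is $a\u_j+\e$, which we rescale to $Y\sim\mathcal N(0,I)$. Given $Y$, the entries of $\sqrt n\,U$ in the block are independent. Those in column $j$ have law $\mathcal N(\zeta Y_i,1-\zeta^2)$, where $\zeta^2=a^2/(a^2+\sigma^2)\le\min(1/2,16/m)$. The others are standard normal. Let $\mathbb P_j$ be the resulting law of the run, and let $\mathbb P_0$ be its law when all entries are standard normal.

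The divergence of $\mathcal N(0,1)$ from $\mathcal N(\zeta Y_i,1-\zeta^2)$ is at most $\zeta^2(1+Y_i^2)$. For $u\ge0$ we have $Y_i^2\le u+[Y_i^2-u]_+$ and $\E[Y_i^2-u]_+\le2e^{-u/2}$. The chain rule therefore gives
\[
\frac1D\sum_j\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le\frac{16}{m}\Big((1+u)\frac{10Q}{sD}+2ne^{-u/2}\Big).
\]
Averaged over $j$, the guess equals $j$ with probability at most $1/4$ under $\mathbb P_0$ and at least $1/2$ under $\mathbb P_j$. By the inequalities of Pinsker and Jensen, the left side is at least $1/8$. With $u=2\log(e+512n/m)$, the second term on the right contributes at most $1/16$. Solving for $Q$ proves the theorem.\qed

\section{Conclusions}
A homotopy of proximal mappings can converge linearly to a sparse signal while reading $O(sd)$ entries of the measurement matrix in total. This holds under weaker RIP conditions than those of HPM, and it extends to noisy and nearly sparse signals with an optimal worst-case dependence on the noise. We leave open the best dependence on $\kappa$, and whether $\Omega(sd)$ entries are needed without noise when $n$ is of order $s\log(d/s)$.

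\appendix
\section{Proof of Lemma~\ref{lem:screen}}
The case $k=0$ is trivial, so let $k\ge1$. Let $\J_l$ be the list at the start of round $l$. If this round is executed, then $|\J_l|\le4d/2^l$. So the number of reads is at most $\sum_l4d\,2^{-l}bl^4=O(bd)$. After $O(n)$ preprocessing, the alias method~\cite{vose} draws each row in constant time. Each halving takes $O(|\J_l|)$ operations. This proves the cost bounds.

A single sample $\|\res\|_2^2U_{pi}/r_p$ has mean $g_i$ and second moment at most $\|\res\|_2^2\|\u_i\|_2^2\le\|\res\|_2^2$. Given the past, the error $\xi_i=|\widehat g_i-g_i|$ in round $l$ thus has mean at most $\sigma_l=\|\res\|_2/(l^2\sqrt b)$.

Place one token on each index of $\B$. After each round, tokens on surviving indices stay in place. The other tokens move to unoccupied survivors by a uniformly random injection. This is possible because there are at least $|\J_l|/2-k\ge|\J_l|/4>k$ unoccupied survivors. Let $\pi(i)$ be the final position of the token that started at $i$.

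Suppose a token moves from $i$ to $i'$ in round $l$. Then $|\widehat g_{i'}|\ge|\widehat g_i|$, so $|g_i|-|g_{i'}|\le\xi_i+\xi_{i'}$. Its position $i$ is determined before the round. Given the samples, any particular index is its destination with probability at most $4/|\J_l|$. So the positive part of its loss in this round has expectation at most
\[
\sigma_l+\frac4{|\J_l|}\sum_{i'\in\J_l}\sigma_l=5\sigma_l .
\]
The sum over all rounds is at most $9\|\res\|_2/\sqrt b$. Since $\|\res\|_2^2\le2k\lambda^2$ and $b\ge162k/\alpha^2$, this is at most $\alpha\lambda$.\qed

\section{Proof of Lemma~\ref{lem:cone}}
Split $\h$ into blocks $\h_0=\h^s,\h_1,\h_2,\dots$ of $s$ entries each, in decreasing order of magnitude. Then $\|\h_j\|_2\le\|\h_{j-1}\|_1/\sqrt s$ for $j\ge1$, so
\[
\sum_{j\ge1}\|\h_j\|_2\le\|\h\|_1/\sqrt s\le2\|\h\|_2+Z .
\]
The second inequality of the lemma follows from $|\q^\top\h_j|\le\|\q^s\|_2\|\h_j\|_2$.

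If $Z=0$, the first inequality is part of the definition of regularity. Otherwise let $\w=\h-\h^s$, so that $\sqrt sZ=\|\w\|_1-\|\h^s\|_1>0$, and put $\vartheta=\sqrt sZ/\|\w\|_1\in(0,1]$. The vector $\h'=\h-\vartheta\w$ has the same $s$ largest entries as $\h$, and its other entries have $\ell_1$ norm $\|\h^s\|_1$. Hence $\kappa\|\h'\|_2\le\|U\h'\|_2$. By the block bound and the normalization of $U$, both $\vartheta\|\w\|_2$ and $\vartheta\|U\w\|_2$ are at most $\vartheta\|\h\|_1/\sqrt s\le2Z$. Therefore $\kappa\|\h\|_2\le\|U\h'\|_2+2Z\le\|U\h\|_2+4Z$.\qed

\begin{thebibliography}{99}\small
\bibitem{adcock} B.~Adcock, M.~J. Colbrook, and M.~Neyra-Nesterenko. Restarts subject to approximate sharpness: A parameter-free and optimal scheme for first-order methods. arXiv:2301.02268, 2023.
\bibitem{radar} A.~Agarwal, S.~Negahban, and M.~J. Wainwright. Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. In \emph{NIPS}, 2012.
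\bibitem{azhhl} Z.~Allen-Zhu, E.~Hazan, W.~Hu, and Y.~Li. Linear convergence of a Frank--Wolfe type algorithm over trace-norm balls. In \emph{NIPS}, 2017.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32, 2002.
\bibitem{brt} P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 37, 2009.
\bibitem{iht} T.~Blumensath and M.~E. Davies. Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 27, 2009.
\bibitem{cz13} T.~T. Cai and A.~Zhang. Compressed sensing and affine rank minimization under restricted isometry. \emph{IEEE Trans. Signal Process.}, 61, 2013.
\bibitem{cz14} T.~T. Cai and A.~Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. \emph{IEEE Trans. Inf. Theory}, 60, 2014.
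\bibitem{hyper} X.~Chen, J.~Liu, Z.~Wang, and W.~Yin. Hyperparameter tuning is all you need for LISTA. In \emph{NeurIPS}, 2021.
\bibitem{chw} K.~L. Clarkson, E.~Hazan, and D.~P. Woodruff. Sublinear optimization for machine learning. \emph{J. ACM}, 59, 2012.
\bibitem{emm} E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{J. Mach. Learn. Res.}, 7, 2006.
\bibitem{fr} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{glps} A.~C. Gilbert, Y.~Li, E.~Porat, and M.~J. Strauss. Approximate sparse recovery: Optimizing time and measurements. \emph{SIAM J. Comput.}, 41, 2012.
\bibitem{hcn} J.~Haupt, R.~M. Castro, and R.~Nowak. Distilled sensing: Adaptive sampling for sparse detection and estimation. \emph{IEEE Trans. Inf. Theory}, 57, 2011.
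\bibitem{jkt} A.~Juditsky, A.~Kulunchakov, and H.~Tsyntseus. Sparse recovery by reduced variance stochastic approximation. \emph{Inf. Inference}, 12, 2023.
\bibitem{cosamp} D.~Needell and J.~A. Tropp. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. \emph{Appl. Comput. Harmon. Anal.}, 26, 2009.
\bibitem{ors} S.~Oymak, B.~Recht, and M.~Soltanolkotabi. Sharp time--data tradeoffs for linear inverse problems. arXiv:1507.04793, 2015.
\bibitem{rkr} A.~Rakotomamonjy, S.~Ko\c{c}o, and L.~Ralaivola. Greedy methods, randomization approaches, and multiarm bandit algorithms for efficient sparsity-constrained optimization. \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 28, 2017.
\bibitem{roulet} V.~Roulet, N.~Boumal, and A.~d'Aspremont. Computational complexity versus statistical performance on sparse recovery problems. arXiv:1506.03295, 2015.
\bibitem{vose} M.~D. Vose. A linear algorithm for generating random numbers with a given distribution. \emph{IEEE Trans. Softw. Eng.}, 17, 1991.
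\bibitem{wy} Y.~Wang and W.~Yin. Sparse signal reconstruction via iterative support detection. \emph{SIAM J. Imaging Sci.}, 3, 2010.
\bibitem{xz} L.~Xiao and T.~Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. \emph{SIAM J. Optim.}, 23, 2013.
\bibitem{yang} T.~Yang, L.~Zhang, R.~Jin, S.~Zhu, and Z.-H. Zhou. A simple homotopy proximal mapping algorithm for compressive sensing. arXiv:1412.1205, 2014.
\bibitem{zhang} T.~Zhang. Analysis of multi-stage convex relaxation for sparse regularization. \emph{J. Mach. Learn. Res.}, 11, 2010.
\end{thebibliography}
\end{document}
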